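\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{theoremone}{Theorem 1}
\newtheorem*{theoremtwo}{Theorem 2}
\newtheorem*{corollaryone}{Corollary 1}
\newtheorem*{propositionone}{Proposition 1}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Actions}{\mathcal{A}}
\newcommand{\SxA}{\States\times\Actions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{A Least-Squares Proof That Scalarizable\\ Multi-Objective Tasks Are Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Skalse and Abate: a multi-objective task in Reinforcement Learning (RL) can be expressed by a scalar, Markovian reward only if it can be expressed by a weighted sum of its own rewards. The proof consists of one least-squares fit and one use of the Bellman equation. The coefficients of the fit are the required weights, and a non-zero residual would give an explicit pair of policies that contradicts the hypothesis. We need no aggregation theorem, and no facts about the set of occupancy measures. We also give a shorter proof of the same authors' theorem on risk-sensitive tasks. This proof weakens their assumption on the discount factor from $\gamma\geq 1/2$ to $\gamma\geq 1/3$, which we show to be best possible.
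\end{abstract}

\section{Introduction}

Many tasks in reinforcement learning (RL) are described by several rewards, together with a rule for trading them off. Most RL algorithms, however, accept only one reward. It is therefore useful to know when a single Markovian reward can rank all policies in the same way as the given rule. The main theorem of \citet{limitations}, their Theorem~1, says that this is possible only when some weighted sum of the given rewards already does so.

The existing arguments for this theorem are geometric. They first establish that the set of occupancy measures has a relative interior point, or that it is convex. They then extend the hypothesis from that set to its affine hull, and finally extract the weights by linear algebra. We show that these steps can be avoided by choosing the weights first. Once the weights have been chosen by least squares, a comparison of just two policies shows that they are correct.

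In Section~\ref{section:morl}, we state the theorem and explain the idea of the proof. In Section~\ref{section:risk}, we turn to Theorem~2 of \citet{limitations}, which concerns risk-sensitive tasks. We simplify its proof as well, and answer their question of whether its assumption on the discount factor can be removed. Finally, in Section~\ref{section:discussion}, we compare our arguments with the earlier ones, and discuss related work. Complete proofs are given in Appendix~\ref{appendix:proofs}, and they do not rely on any cited result.

\section{Preliminaries}\label{section:preliminaries}

We fix finite sets of states $\States$ and actions $\Actions$, a transition function $\tau:\SxA\to\Delta(\States)$, an initial distribution $\mu_0\in\Delta(\States)$, and a discount factor $\gamma\in(0,1)$. A \emph{reward} is any function $F:\SxA\to\mathbb{R}$, and sums and products of rewards are taken pointwise. A \emph{policy} is a function $\pi:\States\to\Delta(\Actions)$. We write $\Pi$ for the set of policies, and $u$ for the policy that picks an action uniformly at random in every state. The \emph{value function} and \emph{evaluation function} of a reward $F$ are
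\[
V_F^\pi(s)=\E_\pi\Big[\sum_{t=0}^\infty\gamma^tF(s_t,a_t)\;\Big|\;s_0=s\Big],
\qquad
J_F(\pi)=\E_{s_0\sim\mu_0}\big[V_F^\pi(s_0)\big].
\]
A state is \emph{reachable} if some policy, started from $\mu_0$, visits it with positive probability. For $\Phi:\States\to\mathbb{R}$, the \emph{shaping term} $D\Phi$ is the reward
\[
D\Phi(s,a)=\Phi(s)-\gamma\,\E_{s'\sim\tau(s,a)}[\Phi(s')].
\]
Up to sign, this is the potential shaping of \citet{ng}, averaged over the next state.

A \emph{Multi-Objective Markov Decision Process} (MOMDP) $\M$ consists of $\States,\Actions,\tau,\mu_0,\gamma$ and finitely many rewards $R_1,\dots,R_k$. We abbreviate $J_{R_i}$ to $J_i$. A \emph{trajectory} is any sequence $\xi\in(\SxA)^\omega$, and its \emph{return} under $R_i$ is $G_i(\xi)=\sum_{t=0}^\infty\gamma^tR_i(\xi_t)$.

\paragraph*{A Remark on the Setting:}
Finite $\States$ and $\Actions$ are also the setting of \citet{limitations}, whose proofs take place in $\mathbb{R}^n$ with $n=|\States||\Actions|$. We make no assumption about $\tau$ or $\mu_0$. In particular, some states may be unreachable. The rewards $R_1,\dots,R_k$ may also be linearly dependent.

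\section{Multi-Objective Problems}\label{section:morl}

In this section, we consider multi-objective RL (MORL). We begin with the two definitions that are needed to state the theorem.

\begin{definition}\label{def:objective}
A \textbf{MORL objective} $\Ob$ assigns to $J_1,\dots,J_k$ a total ordering of $\Pi$, with ties allowed, in which policies are judged by their values. That is, $\pi$ and $\pi'$ are tied whenever $J_i(\pi)=J_i(\pi')$ for all $i$.
\end{definition}

\begin{definition}
Let $\prec$ be the ordering that $\Ob$ gives for $\M$. A reward $R$ \textbf{scalarizes} $\M$ with $\Ob$ if $\pi\prec\pi'\iff J_R(\pi)<J_R(\pi')$ for all $\pi,\pi'\in\Pi$. If such a reward exists, then $\M$ with $\Ob$ is \textbf{scalarizable}.
\end{definition}

Note that \citet{limitations} leave the condition on ties implicit in their definition. They use it in their proof, when they take $J_R(\pi)$ to be a function of $J_1(\pi),\dots,J_k(\pi)$. It cannot be dropped, since $\Ob$ could otherwise ignore its input and return the ordering of an unrelated reward. No continuity or monotonicity is required of $\Ob$.

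\begin{theorem}[\citealp{limitations}]\label{thm:linear}
If $\M$ with $\Ob$ is scalarizable, then it is scalarized by $\sum_{i=1}^k w_iR_i$ for some $w_1,\dots,w_k\in\mathbb{R}$.
\end{theorem}

The idea of our proof is to fit the scalarizing reward $R$ by a weighted sum plus a shaping term,
\[
R=\sum_{i=1}^k w_iR_i+D\Phi+\rho,
\]
so that the squared error $J_{\rho^2}(u)$ is as small as possible. We then tilt the uniform policy towards the residual $\rho$, by letting $\pi(a\mid s)$ be proportional to $1+\varepsilon\rho(s,a)$ for a small $\varepsilon>0$. The Bellman equation for $\pi$ gives the exact identity
\[
J_F(\pi)=J_F(u)+\varepsilon J_{\rho F}(u)\qquad\text{for every reward }F.
\]
A least-squares residual is orthogonal to the functions used in the fit, so the tilt changes none of $J_1,\dots,J_k$. However, it raises $J_R$ by $\varepsilon$ times the squared error. Since $\pi$ and $u$ must be tied, the error is zero.

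For example, suppose that there is one state, three actions, and a single reward $R_1=(1,0,0)$, and consider the candidate $R=(0,1,0)$. Here the shaping terms are the constants, and the residual is $\rho=(0,\frac12,-\frac12)$. With $\varepsilon=1$, we get $\pi=(\frac13,\frac12,\frac16)$. This policy has the same $R_1$-value as $u$ but a higher $R$-value, so $R$ does not scalarize any objective over $R_1$.

As the example suggests, the construction can be applied to any candidate reward. It always returns either a set of weights or a pair of policies that rules the candidate out:

\begin{corollary}\label{cor:alternative}
For any MOMDP $\M$ and any reward $R$, exactly one of the following holds:
\begin{enumerate}
\item[(i)] $R=\sum_i w_iR_i+D\Phi$ at all reachable states, for some $w_1,\dots,w_k$ and $\Phi$;
\item[(ii)] some policy $\pi$ has $J_i(\pi)=J_i(u)$ for all $i$, and $J_R(\pi)>J_R(u)$.
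\end{enumerate}
\end{corollary}

\section{Risk-Sensitive Problems}\label{section:risk}

We next consider whether an agent can be made risk-averse by changing its reward so that all returns undergo an increasing, non-linear transformation. \citet[Theorem~2]{limitations} show that this is impossible when $\gamma\geq1/2$. We prove the same conclusion for a larger range of discount factors.

\begin{theorem}\label{thm:risk}
Let $\gamma\geq1/3$, and let $R_1$ and $R_2$ be rewards such that
\[
G_1(\xi)\leq G_1(\xi')\iff G_2(\xi)\leq G_2(\xi')
\]
for all $\xi,\xi'\in(\SxA)^\omega$. Then $G_1=b\cdot G_2+a$ for some $a\in\mathbb{R}$ and $b>0$.
\end{theorem}

To see why, normalise both rewards to be $0$ on a worst state-action pair and $1$ on a best one. The $R_1$-reward of any pair $x$ can be written as $\sum_t d_t\gamma^t$ with digits $d_t\in\{-1,0,1\}$. If we move the negative digits to the other side of this equation, then it says that two trajectories are tied under $G_1$. They must also be tied under $G_2$, which forces $R_2(x)=R_1(x)$.

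\citet{limitations} ask whether a condition on $\gamma$ is needed at all. Our next result shows that it is, and that $1/3$ is the exact threshold.

\begin{proposition}\label{prop:sharp}
If $\gamma<1/3$ and $|\SxA|\geq3$, then there are rewards $R_1$ and $R_2$ such that $G_1$ and $G_2$ order all trajectories in the same way, but $G_1$ is not an affine function of $G_2$.
\end{proposition}

Intuitively, when the discount is this steep, the first difference between two trajectories can outweigh everything that follows it. The ordering is then lexicographic, and does not determine the sizes of the rewards.

\section{Discussion}\label{section:discussion}

We have proved Theorem~\ref{thm:linear} from an orthogonal projection, a telescoping sum, and the Bellman equation. There are two earlier arguments with which this should be compared.

The first is the original proof. It embeds policies in $\mathbb{R}^{|\States||\Actions|}$ through their occupancy measures (their discounted state-action visit counts), and imports an openness lemma from \citet{misspecification}.\footnote{The set of all occupancy measures is compact, so the lemma should be read as a statement about policies with full support. This is enough for the use that is made of it.} It then extends the hypothesis to the affine hull of the image, and factorises a matrix to obtain the weights.

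The second is the shortest argument we know that can be assembled from published results. The occupancy measures are exactly the non-negative solutions of a linear system of flow equations \citep[Section~6.9]{puterman}, and so $(J_R,J_1,\dots,J_k)$ has convex range. Moreover, if a vector-valued function of this kind is the linear image of a convex set, and its first component is determined by the others, then that component is affine in the others. This is the aggregation theorem of \citet{harsanyi}, in the general form studied by \citet{coulhon} and \citet{demeyer}. Written out in full, this argument has four steps. One derives the flow equations, shows that each non-negative solution comes from a policy, extends the hypothesis from a convex set to its affine hull, and factors one linear functional through the others.

Our proof has two steps, a projection and the expansion of a product. It never describes the set of attainable values, and it uses the hypothesis for only one pair of policies, so there is nothing to extend. The weights are the coefficients of the projection, so there is also nothing to factor. The only part that remains of the theory of occupancy measures is the one-line computation~\eqref{eq:tilt}, which evaluates a single policy.

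For Theorem~\ref{thm:risk}, the original proof embeds trajectories in a simplex, shows that the image contains every edge, and then compares level hyperplanes. Our proof replaces this with one tie between trajectories for each state-action pair.

Like the original proof, our proof of Theorem~\ref{thm:linear} uses finiteness. In an infinite environment the residual could be unbounded, in which case $1+\varepsilon\rho$ need not be positive for any $\varepsilon>0$. It would be interesting to know whether a different loss function gives an equally short argument in that setting.

\subsection{Related Work}

The closest work is \citet{limitations}, to whom Theorem~\ref{thm:linear} and the case $\gamma\geq1/2$ of Theorem~\ref{thm:risk} are due. The idea of expanding a number in base $1/\gamma$ is also theirs. They use the digits $0$ and $1$, whereas we use signed digits, as in the classical balanced ternary system. In addition, \citet[Theorem~2.6]{misspecification} characterise the rewards that share a policy ordering, in terms of scaling, shaping, and redistribution over next states. This corresponds to the form in Corollary~\ref{cor:alternative}(i) when $k=1$.

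Harsanyi's theorem has many short proofs, such as those of \citet{border}, \citet{coulhon}, and, recently, \citet{peitler}. When there is only one state, our argument reduces to a familiar idea from this literature, namely to move a full-support lottery in a direction that is orthogonal to every individual's utility. With several states, a change of policy also changes which states are visited, and $J_i$ is no longer linear in the policy. Including the shaping terms in the fit is what accounts for this effect.

Both parts of our construction have precedents in RL. \citet{jenner} decompose a reward orthogonally into a shaping term and a remainder, and \citet{karwowski} use the fact that shaping terms are orthogonal to differences of occupancy measures. Reweighting a reference distribution by a function of an optimised Bellman residual is a standard device in regularised policy optimisation \citep{peters,nachum}, and our tilt corresponds to a quadratic regulariser. We do not claim these devices as new. Our contribution is to combine them into a direct proof of Theorem~\ref{thm:linear}.

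Finally, there is other work on what multi-objective tasks can express. \citet{pitis} applies Harsanyi's theorem to sequential decisions, and shows that aggregating objectives with different discount factors can require non-Markovian rewards. By contrast, all our rewards share one discount factor. \citet{subramani} compare the expressivity of many ways to specify a task. Their most general multi-objective formalism ranks policies by a total preorder on the vectors $(J_1(\pi),\dots,J_k(\pi))$, in agreement with Definition~\ref{def:objective}.

\begin{thebibliography}{99}

\bibitem[Border(1985)]{border}
K.~C. Border. More on Harsanyi's utilitarian cardinal welfare theorem. \emph{Social Choice and Welfare}, 1:279--281, 1985.

\bibitem[Coulhon and Mongin(1989)]{coulhon}
T.~Coulhon and P.~Mongin. Social choice theory in the case of von Neumann--Morgenstern utilities. \emph{Social Choice and Welfare}, 6:175--187, 1989.

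\bibitem[De~Meyer and Mongin(1995)]{demeyer}
B.~De~Meyer and P.~Mongin. A note on affine aggregation. \emph{Economics Letters}, 47:177--183, 1995.

\bibitem[Harsanyi(1955)]{harsanyi}
J.~C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy}, 63:309--321, 1955.

\bibitem[Jenner et~al.(2022)]{jenner}
E.~Jenner, H.~van Hoof, and A.~Gleave. Calculus on MDPs: Potential shaping as a gradient. arXiv:2208.09570, 2022.

\bibitem[Karwowski et~al.(2024)]{karwowski}
J.~Karwowski, O.~Hayman, X.~Bai, K.~Kiendlhofer, C.~Griffin, and J.~Skalse. Goodhart's law in reinforcement learning. In \emph{ICLR}, 2024. arXiv:2310.09144.

\bibitem[Nachum and Dai(2020)]{nachum}
O.~Nachum and B.~Dai. Reinforcement learning via Fenchel--Rockafellar duality. arXiv:2001.01866, 2020.

\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

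\bibitem[Peitler and Schlag(2026)]{peitler}
P.~Peitler and K.~H. Schlag. Putting context into preference aggregation. arXiv:2609.19888, 2026.

\bibitem[Peters et~al.(2010)]{peters}
J.~Peters, K.~M\"ulling, and Y.~Alt\"un. Relative entropy policy search. In \emph{AAAI}, 2010.

\bibitem[Pitis(2023)]{pitis}
S.~Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. In \emph{NeurIPS}, 2023. arXiv:2310.00435.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Skalse and Abate(2023a)]{limitations}
J.~Skalse and A.~Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. In \emph{UAI}, 2023. arXiv:2401.14811.

\bibitem[Skalse and Abate(2023b)]{misspecification}
J.~Skalse and A.~Abate. Misspecification in inverse reinforcement learning. In \emph{AAAI}, 2023. arXiv:2212.03201.

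\bibitem[Subramani et~al.(2024)]{subramani}
R.~Subramani, M.~Williams, M.~Heitmann, H.~Holm, C.~Griffin, and J.~Skalse. On the expressivity of objective-specification formalisms in reinforcement learning. In \emph{ICLR}, 2024. arXiv:2310.11840.

\end{thebibliography}

\appendix

\section{Proofs}\label{appendix:proofs}

We start with Theorem~\ref{thm:linear}.

\begin{theoremone}
If $\M$ with $\Ob$ is scalarizable, then it is scalarized by $\sum_{i=1}^k w_iR_i$ for some $w_1,\dots,w_k\in\mathbb{R}$.
\end{theoremone}

We use two identities, which hold for every policy $\pi$, every $\Phi:\States\to\mathbb{R}$, every reward $F$, and every state $s$:
\begin{gather}
J_{D\Phi}(\pi)=\E_{s_0\sim\mu_0}[\Phi(s_0)],\label{eq:telescope}\\
\sum_a\pi(a\mid s)\,(F-DV_F^\pi)(s,a)=0.\label{eq:bellman}
\end{gather}
The first holds because $\sum_t\gamma^t(\Phi(s_t)-\gamma\Phi(s_{t+1}))$ telescopes to $\Phi(s_0)$. The second is the Bellman equation $V_F^\pi(s)=\sum_a\pi(a\mid s)\big(F(s,a)+\gamma\,\E_{s'\sim\tau(s,a)}[V_F^\pi(s')]\big)$, rearranged.

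\begin{proof}
Let $R$ scalarize $\M$ with $\Ob$, and write $\val{F}$ for $J_F(u)$. Discard the unreachable states, which affect no evaluation function. The uniform policy visits every remaining state-action pair with positive probability, so $(F,H)\mapsto\val{FH}$ is an inner product on rewards. Projecting $R$ onto the span of $R_1,\dots,R_k$ and the shaping terms gives
\begin{equation}\label{eq:fit}
R=\sum_{i=1}^k w_iR_i+D\Phi+\rho,
\end{equation}
where $\rho$ is orthogonal to every $R_i$ and to every shaping term. In particular, $\val{\rho R}=\val{\rho^2}$.

Choose $\varepsilon>0$ such that $1+\varepsilon\rho>0$ everywhere, and let $\pi$ be the policy with $\pi(a\mid s)$ proportional to $1+\varepsilon\rho(s,a)$ in each state $s$. Let $F$ be any reward, and let $V=V_F^\pi$. By~\eqref{eq:bellman}, the reward $(1+\varepsilon\rho)(F-DV)$ sums to zero over the actions in each state, so its value under $u$ is zero. Since $\val{DV}=J_F(\pi)$ by~\eqref{eq:telescope}, and $\val{\rho\,DV}=0$ by orthogonality, expanding the product gives
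\begin{equation}\label{eq:tilt}
0=\val{(1+\varepsilon\rho)(F-DV)}=J_F(u)-J_F(\pi)+\varepsilon\val{\rho F}.
\end{equation}

Taking $F=R_i$ shows that $J_i(\pi)=J_i(u)$ for all $i$. Thus $\pi$ and $u$ are tied, and so $J_R(\pi)=J_R(u)$. Taking $F=R$ now shows that $\val{\rho^2}=0$, and hence that $\rho=0$. By~\eqref{eq:fit} and~\eqref{eq:telescope}, $J_R$ and $\sum_iw_iJ_i$ then differ by a constant, and so they order $\Pi$ in the same way.
\end{proof}

\begin{corollaryone}
For any MOMDP $\M$ and any reward $R$, exactly one of the following holds: (i) $R=\sum_i w_iR_i+D\Phi$ at all reachable states, for some $w_1,\dots,w_k$ and $\Phi$; (ii) some policy $\pi$ has $J_i(\pi)=J_i(u)$ for all $i$, and $J_R(\pi)>J_R(u)$.
\end{corollaryone}

\begin{proof}
The derivations of~\eqref{eq:fit} and~\eqref{eq:tilt} use no assumption about $R$. If $\rho=0$, then (i) holds. Otherwise, \eqref{eq:tilt} gives $J_i(\pi)=J_i(u)$ for all $i$ and $J_R(\pi)-J_R(u)=\varepsilon\val{\rho^2}>0$, so (ii) holds, with $\pi$ defined arbitrarily at unreachable states. Finally, (i) and~\eqref{eq:telescope} imply that $J_R-\sum_iw_iJ_i$ is constant, which rules out (ii).
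\end{proof}

We now prove the two results of Section~\ref{section:risk}.

\begin{theoremtwo}
Let $\gamma\geq1/3$, and let $R_1$ and $R_2$ be rewards such that $G_1(\xi)\leq G_1(\xi')\iff G_2(\xi)\leq G_2(\xi')$ for all $\xi,\xi'\in(\SxA)^\omega$. Then $G_1=b\cdot G_2+a$ for some $a\in\mathbb{R}$ and $b>0$.
\end{theoremtwo}

\begin{proof}
Comparing constant trajectories shows that $R_1$ and $R_2$ order $\SxA$ in the same way. If both rewards are constant, then the conclusion holds with $b=1$. Otherwise neither is constant, and they have a common minimiser $x_0$ and a common maximiser $x_1$. A positive affine change of $R_j$ induces a positive affine change of $G_j$, which affects neither the hypothesis nor the conclusion. We may therefore assume that $R_j(x_0)=0$ and $R_j(x_1)=1$ for $j=1,2$. We will show that $R_2(x)=R_1(x)$ for each $x\in\SxA$.

Let $r_0=R_1(x)\in[0,1]$. For $t\geq0$, let $d_t$ be an element of $\{-1,0,1\}$ nearest to $r_t$, and let $r_{t+1}=(r_t-d_t)/\gamma$. If $|r_t|\leq3/2$, then $|r_{t+1}|\leq1/(2\gamma)\leq3/2$, so the sequence $(r_t)$ is bounded. Letting $n\to\infty$ in $r_0=\sum_{t<n}d_t\gamma^t+\gamma^nr_n$ gives $R_1(x)=\sum_{t=0}^\infty d_t\gamma^t$. Note also that $d_0\neq-1$.

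Let $\xi$ be the trajectory with $x$ at time $0$, with $x_1$ at all times where $d_t=-1$, and with $x_0$ elsewhere. Let $\xi'$ have $x_1$ at all times where $d_t=1$, and $x_0$ elsewhere. For $j=1,2$, we have
\[
G_j(\xi)-G_j(\xi')=R_j(x)-\sum_{t=0}^\infty d_t\gamma^t=R_j(x)-R_1(x).
\]
This is zero for $j=1$, and so by hypothesis it is zero for $j=2$.
\end{proof}

\begin{propositionone}
If $\gamma<1/3$ and $|\SxA|\geq3$, then there are rewards $R_1$ and $R_2$ such that $G_1$ and $G_2$ order all trajectories in the same way, but $G_1$ is not an affine function of $G_2$.
\end{propositionone}

\begin{proof}
Since $\gamma<1/3$, there is an $r$ with $\gamma/(1-\gamma)<r<1/2$. Split $\SxA$ into three non-empty classes, called low, middle, and high. On these classes, let $R_1$ take the values $0,\frac12,1$, and let $R_2$ take the values $0,r,1$.

Two trajectories with the same sequence of classes are tied under both $G_1$ and $G_2$. Otherwise, let $t$ be the first time at which their classes differ. Under either reward, the trajectory in the higher class gains at least $r\gamma^t$ at time $t$, and loses at most $\gamma^{t+1}/(1-\gamma)<r\gamma^t$ afterwards. Hence $G_1$ and $G_2$ order all trajectories in the same way.

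If $G_1=b\cdot G_2+a$, then the constant low and high trajectories force $a=0$ and $b=1$. A constant middle trajectory then gives $r=1/2$, which is a contradiction.
\end{proof}

\end{document}
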